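# Minimax Regret without the State Dimension for Stochastic Control of Diffusion Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning for time-discretized diffusions on $\mathbb R^{d_{\mathcal S}}$ whose unknown drift and volatility both depend on a continuous action. Regret bounds based on partitioning have exponent at least $(d_{\mathcal S}+1)/(d_{\mathcal S}+2)$ in the number $K$ of episodes. We show that this is a cost of representing the coefficients, and that exploration does not incur it. Let $\mathcal M$ be an arbitrary class of elliptic models with coefficients that are Lipschitz in the Frobenius norm. Optimistic maximum likelihood then has regret $\widetilde O\big(K^{\frac{z+1}{z+2}}(\log|\mathcal M|)^{\frac1{z+2}}\big)$, where $z\le d_{\mathcal A}$ is a zooming dimension of the action space alone. The prefactor is polynomial in $d_{\mathcal S}$ and in the number of time steps. No eluder-dimension, coverage or excitation condition is assumed. For bounds that are uniform in the time step, the critical value of $z$ is exactly $d_{\mathcal A}+r$, where $r\ge1$ is the number of state directions whose volatility is controlled. We prove matching worst-case lower bounds in both regimes.

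## 1 Introduction

Controlled diffusions are standard models for sequential decisions in finance and operations research, and reinforcement learning (RL) offers a way to control them when their coefficients are unknown. The state often has high dimension while the action does not. A fund, for instance, may track hundreds of market factors and trade a few instruments. Its action changes the volatility of its wealth as well as the drift.

Jin, Xu and Yang [9] asked whether unknown high-dimensional diffusions can be learned efficiently. They gave an adaptive partition algorithm whose regret exponent approaches $(z'+1)/(z'+2)$, where $z'$ is a zooming dimension of the near-optimal state–action pairs. These pairs include the graph of an optimal policy, so $z'\ge d_{\mathcal S}$. The resulting sample size is exponential in the state dimension.

For the class of all Lipschitz models this is unavoidable, already for contextual bandits [17]. In supervised learning the remedy is a model class, such as neural networks or functions of a few unknown variables. In RL that remedy can fail, because the learner may need exponentially many episodes to reach the states where the models differ. Existing guarantees exclude this by additional hypotheses. We therefore ask:

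> *If the coefficients of a controlled diffusion can be learned by regression, can an optimal policy be learned at a regret rate that does not involve the state dimension?*

### 1.1 Our work and contributions

We answer this question affirmatively for the Euler model of [9], with unbounded states, controlled volatility and $H$ time steps per episode. Let $\beta$ denote the statistical complexity of the class. For a finite class containing the truth, $\beta=\log(3K|\mathcal M|)$. Infinite and misspecified classes are also covered.

**The bandit rate.** For polynomially growing rewards, Theorem 5.4 gives
$$\mathrm{Regret}(K)\le \mathrm{poly}(H,d_{\mathcal S})\;\beta^{\frac1{z+2}}K^{\frac{z+1}{z+2}},\qquad z\le d_{\mathcal A}.$$
For $z=d_{\mathcal A}$ this is the rate of a one-step contextual bandit. It is optimal in $K$ and $\beta$ up to logarithms.

**The rate uniform in the time step.** For Lipschitz rewards, Theorem 5.5 removes the dependence on $H$ for every $z>d_{\mathcal A}+r$. This is impossible for $z<d_{\mathcal A}+r$. If the action affects only the volatility of wealth, then $r=1$, however many factors there are. We also obtain a dimension-free exponent with no restriction on $r$.

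**The role of the norm.** We measure the Lipschitz constant of the volatility in the Frobenius norm. With the operator norm in its place, exponentially many episodes can be necessary (Theorem 5.7).

The main obstacle is the controlled volatility. The path laws of two policies become mutually singular as $H\to\infty$, so Girsanov's theorem cannot compare them. We instead compare the law of the state at a single time with that of an auxiliary process carrying extra noise. For each finite $q$, one such process bounds the density ratios of all policies in $L^q$ by a power of $H$, in every dimension. The algorithm does not need to know this process.

### 1.2 Closely related literature

**Adaptive partition and zooming.** Zooming originates in Lipschitz bandits [10, 17] and was carried to RL in [6, 16] and to diffusions in [9]. The authors of [16] note that their analysis gives no gain in the state dimension. Rates involving only the action dimension and the size of a policy class are known for contextual bandits [12].

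**Function approximation for diffusions.** Zhao et al. [20] treat general classes with a known diffusion coefficient, and their bounds depend on eluder dimensions. Mou [15] uses ellipticity for off-policy learning with uncontrolled volatility. Blanchet, Hao and Xu [5] prove logarithmic regret uniformly in the time step, for constant covariance and under stability and exploration conditions. Ma et al. [14] allow controlled volatility in a special one-dimensional case.

**Coverage and optimism.** Our algorithm is optimistic maximum likelihood [13]. The principle that a common dominating measure makes optimism effective is due to Xie et al. [19]; see also [2]. Those bounds depend on a coverability coefficient, which we control for diffusions. Our treatment of the gap follows [7], and the smoothed policy is the extremal shift of Krasovskii and Subbotin [11].

**Coupling by change of measure.** This method was developed for Harnack inequalities in [4, 18]; see also [1]. A threshold of the form $(1+\kappa)^2$, as in Proposition 4.3(b), appears in Wang [18], who compares two starting points of one equation. Eldan, Mikulincer and Zhai [8] bound the entropy of a martingale relative to a Gaussian by paying for a volatility mismatch in inverse proportion to the remaining time. Theorem 4.4 builds on both ideas.

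Section 2 gives the set-up and Section 3 the algorithm. Section 4 contains the concentration and coverage estimates, and Section 5 the regret bounds. Technical proofs are in the appendices.

## 2 Mathematical set-up

Let $\mathcal A=[-1,1]^{d_{\mathcal A}}$ with $d_{\mathcal A}\ge1$, and let $\Delta=1/H$. Any fixed physical horizon reduces to $1$ by rescaling the coefficients. In each episode $X_0\sim\Xi$ and
$$X_{h+1}=X_h+\mu_h(X_h,A_h)\Delta+\sigma_h(X_h,A_h)\,\xi_h\sqrt\Delta,\qquad 0\le h<H,$$
where the $\xi_h$ are independent $\mathcal N(0,I_{d_{\mathcal S}})$ vectors. We write $\Sigma_h=\sigma_h\sigma_h^\top$. The learner observes the states and the rewards
$$R_h=\omega_hf_h(X_h,A_h)+\sqrt{\omega_h}\,\zeta_h,\qquad 0\le h\le H,$$
where $\omega_h=\Delta$ for $h<H$ and $\omega_H=1$. Given the past, $\zeta_h$ is independent of $\xi_h$ and satisfies $\mathbb Ee^{t\zeta_h}\le e^{t^2/2}$ for all real $t$. Unscaled rewards, as in [9], change the regret by a factor $H$.

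A *model* is a collection $M=(\mu_h,\sigma_h,f_h)_h$. The true model $M^*$ and the law $\Xi$ are unknown.

### 2.1 Value functions and evaluation criterion

Let $P_h^M$ be the transition operator of $M$. The Bellman equations are
$$Q_H^M=f_H^M,\qquad Q_h^M=\Delta f_h^M+P_h^MV_{h+1}^M,\qquad V_h^M(x)=\max_aQ_h^M(x,a).$$
Let $a_h^M(x)$ be a Borel maximizer and let $J(M)=\int V_0^M\,d\Xi$. A star denotes quantities of $M^*$.

Policies may be randomized and history dependent. Let $J^\pi$ be the expected total reward of $\pi$ in the true model. If $\pi_k$ is used in episode $k$, then
$$\mathrm{Regret}(K)=\mathbb E\sum_{k=1}^K\big(J(M^*)-J^{\pi_k}\big).$$
The occupancy measure of $\pi$ is the probability measure
$$\rho^\pi(F)=\tfrac12\sum_{h=0}^H\omega_h\,\mathbb E^\pi F(h,X_h,A_h).$$
The error of a model is
$$e_M(h,x,a)=\Big(|f_h^M-f_h^*|+|\mu_h^M-\mu_h^*|+\big\|(\Sigma_h^M)^{1/2}-(\Sigma_h^*)^{1/2}\big\|_F\Big)(x,a),$$
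with only the first term present at $h=H$.

### 2.2 Standing assumptions

The learner is given a finite class $\mathcal M$. Fix $L,D\ge1$, $\lambda,\iota>0$ and $m,\varepsilon\ge0$. The first two assumptions hold for $M^*$ and for every member of $\mathcal M$.

**Assumption 2.1 (Dynamics).** We have $\Sigma_h\succeq\lambda I$, $\ |\mu_h(0,0)|+\|\sigma_h(0,0)\|_F\le D$, and
$$|\mu_h(x,a)-\mu_h(y,b)|+\|\sigma_h(x,a)-\sigma_h(y,b)\|_F\le L\big(|x-y|+|a-b|_\infty\big).$$

**Assumption 2.2 (Rewards).** We have $|f_h(0,0)|\le D$ and
$$|f_h(x,a)-f_h(y,b)|\le L(1+|x|+|y|)^m\big(|x-y|+|a-b|_\infty\big).$$

**Assumption 2.3 (Initial law).** $\mathbb E\exp(|X_0|/D)\le2$.

**Assumption 2.4 (Approximation).** Some $M^\circ\in\mathcal M$ satisfies $e_{M^\circ}(h,x,a)\le\varepsilon$ whenever $|x|\le DK^\iota$.

The state dimension enters our bounds only through $\mathcal M$ and $D$, and $D$ is typically of order $\sqrt{d_{\mathcal S}}$. The constant $L$ need not grow with the dimension. For example, it does not when $\sigma$ is $\mathrm{diag}(s_i(x_i))$ times a fixed matrix with unit rows, plus a Lipschitz action-dependent term in a few rows.

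Constants $C,c$ depend only on $L,\lambda,m,d_{\mathcal A},\iota$ and on the auxiliary parameters of the statement in which they occur. **They never depend on $d_{\mathcal S},D,H,K$ or $\mathcal M$.**

**Definition 2.5 (Size of the volatility control).** Put $E_h(x,a)=\sigma_h^*(x,a)-\sigma_h^*(x,0)$. The control has *rank at most $r$* if the columns of all $E_h(x,a)$ lie in one $r$-dimensional subspace, which may be unknown. It has *size at most $\kappa$* if, for some $\lambda_0\ge\lambda$,
$$\Sigma_h^*(x,0)\succeq\lambda_0I\qquad\text{and}\qquad\|E_h(x,a)\|_F\le\kappa\sqrt{\lambda_0}\qquad\text{for all }h,x,a.$$
One can always take $r=d_{\mathcal S}$, $\lambda_0=\lambda$ and $\kappa=L/\sqrt\lambda$.

### 2.3 Properties of the dynamics and value functions

Set $\phi(x)=D+|x|$ and $\Theta=1+8L^2$.

**Proposition 2.6.**

1. In every model, under every policy and for every $n\ge2$, the conditional expectation of $\max_{j\ge h}\phi(X_j)^n$ at step $h$ is at most $C\phi(X_h)^n$.
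2. Let $X'$ be one step of $M^*$ from $x$, and $Y'$ one step of $M$ from $y$. Use the same action $a$, the same noise, and the roots $\Sigma^{1/2}$. Then
$$\mathbb E|X'-Y'|^2\le(1+\Theta\Delta)|x-y|^2+6\Delta\,e_M(h,x,a)^2.\tag{2.1}$$
3. We have $|V_h^M|\le C\phi^{m+1}$, $|J^\pi|\le CD^{m+1}$, and $|V_h^M(x)-V_h^M(y)|\le C(\phi(x)+\phi(y))^m|x-y|$.
4. We have $|J(M)-J(M^*)|\le CD^m\sup_\pi\rho^\pi(e_M^2)^{1/2}$.

The proof is in Appendix A.

## 3 Algorithm design

Let $p_h^M$ be the Gaussian transition density of $M$. Before episode $k$, the loss of $M$ is
$$\ell_k(M)=\sum_{i<k}\Big[-\sum_{h<H}\log p_h^M(X_{h+1}^i\mid X_h^i,A_h^i)+\sum_{h\le H}\frac{\big(R_h^i-\omega_hf_h^M(X_h^i,A_h^i)\big)^2}{2\omega_h}\Big].$$
The confidence radius is any number
$$\beta\ge\log(3K|\mathcal M|)+C_0KH\varepsilon^2,\tag{3.1}$$
where $C_0\ge1$ depends only on $\lambda$ and is fixed in Appendix B.2.

**Algorithm 1 (Optimistic likelihood for diffusions).** The inputs are $\mathcal M$, $\beta$ and a smoothing level $\alpha\ge0$. In episode $k=1,\dots,K$:

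1. Form $\mathcal M_k=\{M\in\mathcal M:\ell_k(M)\le\min_{\mathcal M}\ell_k+3\beta\}$.
2. Choose $M_k\in\mathcal M_k$ to maximize $\widehat J_k(M)=\frac1{k-1}\sum_{i<k}V_0^M(X_0^i)$, with $\widehat J_1=0$.
3. Run $\pi_k=\pi^{M_k,\alpha}$.

Here $\pi^{M,0}=a^M$ is the greedy policy. For $\alpha>0$, which we use only when $m=0$, set
$$\pi_h^{M,\alpha}(x)=a_h^M(y_h(x)),\qquad y_h(x)\in\arg\max_y\big\{V_h^M(y)-\theta_h|x-y|^2\big\},\qquad\theta_h=\frac{(1+\Theta\Delta)^{-h}}{\alpha},$$
with $y_h$ Borel. Acting as if from the nearby state $y_h(x)$ prevents volatility errors from being magnified by $\Delta^{-1/2}$.

**Remark 3.1 (Infinite classes).** Take $\mathcal M$ to be an $\varepsilon$-net in the sense of Assumption 2.4. A class depending in a Lipschitz way on $n$ bounded parameters has $\beta=\widetilde O(n)$. If the entropy on a ball of radius $R$ is $O((R/\varepsilon)^s)$, the choice $\varepsilon=K^{-1/(s+2)}$ makes $\beta$ of order $K^{s/(s+2)+s\iota}$ in $K$. An example is the class in which each scalar coefficient is a Lipschitz function of $s$ unknown coordinates of $(x,a)$. The prefactor is then polynomial in $d_{\mathcal S}$, $D$ and $H$.

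Our upper bounds follow from Proposition 2.6(3) when $\beta>K$, so their proofs assume $\beta\le K$.

## 4 Concentration and coverage inequalities

### 4.1 Concentration of the likelihood

**Proposition 4.1.** There is a constant $C_1$ such that each $g_M=e_M/(C_1\phi^{m+2})$ takes values in $[0,1]$, is $1$-Lipschitz for $|x-y|+|a-b|_\infty$, and has the following property. However the policies $\pi_i$ are chosen, there is an event $\mathcal E$ of probability at least $1-C/K$ on which, for all $k\le K+1$,
$$M^\circ\in\mathcal M_k\qquad\text{and}\qquad\sum_{i<k}\rho^{\pi_i}(g_M^2)\le5\beta\quad\text{for all }M\in\mathcal M_k.\tag{4.1}$$

The proof is in Appendix B.2. Inequality (4.1) controls the error where past policies went. The next subsection limits where a new policy can go.

### 4.2 One reference process for all policies

This subsection concerns the true model, and we drop the stars. We pad $\sigma_h$ with zero columns when comparing it with a wider matrix.

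**Definition 4.2 (Reference).** Let $p_1>1$ and $\gamma_1\ge0$. A *reference of type $(p_1,\gamma_1)$*, with constant $L'$, consists of maps $\sigma_h^0:\mathbb R^{d_{\mathcal S}}\to\mathbb R^{d_{\mathcal S}\times n}$ and a symmetric matrix $\Gamma$. The maps are $L'$-Lipschitz in the Frobenius norm, $\Sigma_h^0=\sigma_h^0(\sigma_h^0)^\top\succeq\lambda I$, and $I/L'\preceq\Gamma\preceq L'I$. Moreover, for all $h,x,a$,
$$p_1\Sigma_h^0(x)-\Sigma_h(x,a)\succeq\Gamma^{-1},\qquad\big\|\Gamma^{1/2}\big(\sigma_h(x,a)-\sigma_h^0(x)\big)\big\|_F^2\le2\gamma_1.\tag{4.2}$$

Let $\nu_h$ be the law at step $h$ of the Euler chain with initial law $\Xi$, drift $\mu_h(\cdot,0)$ and volatility $\sigma_h^0$. Put $\nu=\frac12\sum_h\omega_h\,\delta_h\otimes\nu_h$. Since $\|\sigma_h^0\|_F\le C\phi$, this chain also satisfies Proposition 2.6(1).

**Proposition 4.3.** References of the following types exist, with $L'$ independent of $d_{\mathcal S},D,H$.

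- **(a)** Type $(p_1,\gamma_1)$ for every $p_1>1$, with $\gamma_1$ depending only on $p_1,L,\lambda,d_{\mathcal A}$.
- **(b)** If the control has size at most $\kappa$: type $\big(p_1,\frac{\kappa^2}{2(p_1-(1+\kappa)^2)}\big)$ for every $p_1>(1+\kappa)^2$, with $\sigma_h^0=\sigma_h(\cdot,0)$.
- **(c)** If the control has rank at most $r$: type $\big(1+2\epsilon,\frac{r+\epsilon}2\big)$ for every $\epsilon\in(0,1]$.

**Theorem 4.4.** Fix a reference of type $(p_1,\gamma_1)$, and let $p>p_1$ and $\gamma>\gamma_1$. The following hold for every Markov policy and every $h\le H$.

1. For each $\tau\in(0,1]$, the trajectory can be coupled with a random vector $Y$ such that, for all Borel $F\ge0$,
$$\mathbb E\Big[F(Y)\exp\Big(\frac{(X_h-Y)^\top\Gamma(X_h-Y)}{2\tau}\Big)\Big]\le C\tau^{-\gamma}\|F\|_{L^p(\nu_h)}.\tag{4.3}$$
2. For all Borel $F\ge0$,
$$\mathbb EF(X_h)\le CH^\gamma\|F\|_{L^p(\nu_h)}.\tag{4.4}$$

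The proofs are in Appendices B.3 and B.4. By Jensen's inequality, (4.4) gives $\rho^\pi(F)\le CH^\gamma\|F\|_{L^p(\nu)}$ for functions $F(h,x)\ge0$. Inequality (4.3) can be averaged over $h$ in the same way.

## 5 Regret analysis

### 5.1 From model error to regret

**Lemma 5.1.** Let $U=C\sqrt H\,\phi^{2m+2}$ with $C\ge1$ large enough, and let $\pi^*=\pi^{M^*,0}$.

- **(a)** For $\pi=\pi^{M,0}$ we have $J(M)-J^\pi\le\rho^\pi(Ug_M)$. Also $J(M^*)-J(M)\le\rho^{\pi^*}(Ug_M)$.
- **(b)** If $m=0$, $\alpha>0$ and $\pi=\pi^{M,\alpha}$, then $J(M)-J^\pi\le C\big(\alpha+\rho^\pi(e_M^2)/\alpha\big)$.

The next lemma is an $L^q$ version of the coverability argument of [19].

**Lemma 5.2.** Let $\bar\nu$ be a measure of mass at most $N$, and let $p>1$. Let $\rho_1,\dots,\rho_K$ be subprobability measures with $\rho_k(E)\le\Lambda\bar\nu(E)^{1/p}$ for all measurable $E$. If sets $E_k$ satisfy $\sum_{i<k}\rho_i(E_k)\le b$ for some $b\ge1$, then
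$$\frac1K\sum_k\rho_k(E_k)\le4\Big(\frac{\Lambda^pNb}{K}\Big)^{\frac1{p+1}}.$$

Both lemmas are proved in Appendix C. For Algorithm 1, write $\rho_k=\rho^{\pi_k}$, $g_k=g_{M_k}$ and $\mathcal R_k=J(M^*)-J^{\pi_k}$. On $\mathcal E$ we have $M^\circ\in\mathcal M_k$, so
$$J(M^*)-J(M_k)\le\delta_k:=|J(M^*)-J(M^\circ)|+2\max_{M\in\mathcal M}|\widehat J_k(M)-J(M)|.\tag{5.1}$$
The moment bound gives $\rho^\pi(e_{M^\circ}^2)\le\varepsilon^2+CD^{2m+2}/K$, and $\varepsilon^2\le\beta/K$. Proposition 2.6(4) then bounds the first term of $\delta_k$. Symmetrization and the finite-class maximal inequality bound the mean of the second by $CD^{m+1}\sqrt{\beta/k}$. Hence
$$\mathbb E\sum_k\delta_k+\mathbb E\Big[\mathbf 1_{\mathcal E^c}\sum_k\mathcal R_k\Big]\le CD^{2m+1}\sqrt{K\beta}.\tag{5.2}$$

### 5.2 Upper bound via zooming in the action space

Let $\mathrm{gap}_h(x,a)=(V_h^*(x)-Q_h^*(x,a))/\omega_h$. For dyadic $w\le1$, let $\mathcal P_w$ be the partition of $\mathcal A$ into dyadic cubes of side $w$.

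**Definition 5.3 (Action zooming dimension).** The true model has *action zooming dimension at most $z>0$*, with constant $c_z\ge1$, if for all $h$, $x$ and dyadic $w\le1$,
$$\#\{B\in\mathcal P_w:\inf_{a\in B}\mathrm{gap}_h(x,a)\le w\}\le c_zw^{-z}.$$

This always holds with $z=d_{\mathcal A}$ and $c_z=2^{d_{\mathcal A}}$. It holds with $z=d_{\mathcal A}/2$ if the functions $Q_h^*(x,\cdot)/\omega_h$ are uniformly strongly concave.

**Theorem 5.4.** Suppose Assumptions 2.1–2.4 hold and the action zooming dimension is at most $z$. Algorithm 1 with $\alpha=0$, which does not use $z$, satisfies
$$\mathrm{Regret}(K)\le C\,c_z\,(HD)^c\;\beta^{\frac1{z+2}}\,K^{\frac{z+1}{z+2}}.$$

*Proof.* Put $w_0=(\beta/K)^{1/(z+2)}$ and $p=1+z/2$. Take the reference of Proposition 4.3(a) with $p_1=1+z/4$, and work on $\mathcal E$.

The Bellman equations give $\mathcal R_k=2\rho_k(\mathrm{gap})$. By (5.1) and Lemma 5.1(a), also $\mathcal R_k\le\delta_k+\rho_k(Ug_k)$. Subtracting the identity from twice the inequality gives
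$$\mathcal R_k\le2\delta_k+2\rho_k\big(Ug_k\mathbf 1\{\mathrm{gap}\le Ug_k\}\big)\le2\delta_k+8\sum_ww\,\rho_k(U\mathbf 1_{G_{k,w}}).\tag{5.3}$$
Here $w\le1/4$ is dyadic and $G_{k,w}=\{g_k>2w,\ \mathrm{gap}\le4Uw\}$.

Fix $w$. Let $\Omega$ consist of the triples $(h,x,B)$ with $B\in\mathcal P_w$ and $\inf_B\mathrm{gap}_h(x,\cdot)\le4U(x)w$. Over each $(h,x)$ there are at most $c_z(16U)^{d_{\mathcal A}}w^{-z}$ such cubes. To see this, apply Definition 5.3 at the dyadic scale in $[4Uw,8Uw)$ and subdivide, or count all cubes if that scale exceeds $1$. Let $\bar\nu$ be the product of $\nu$ with counting measure, restricted to $\Omega$. By the moment bound, its mass is at most $Cc_z(HD)^cw^{-z}$.

Let $\tilde\rho_k$ be obtained from $\rho_k$ by replacing each action by its cube and restricting to $\Omega$. The projection of a set $E\subset\Omega$ to the variables $(h,x)$ has $\nu$-measure at most $\bar\nu(E)$. Hence (4.4) gives $\tilde\rho_k(E)\le CH^\gamma\bar\nu(E)^{1/p}$.

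Let $E_k=\{(h,x,B)\in\Omega:\inf_Bg_k(h,x,\cdot)>w\}$. Since $g_k$ is $1$-Lipschitz, $\rho_k(G_{k,w})\le\tilde\rho_k(E_k)$. By (4.1), $\sum_{i<k}\tilde\rho_i(E_k)\le5\beta/w^2$. Lemma 5.2 yields
$$\frac1K\sum_k\rho_k(G_{k,w})\le Cc_z(HD)^c\min\Big\{1,(w_0/w)^{\frac{z+2}{p+1}}\Big\}.$$
Choose $n\ge2$ so that $s=(1-\frac1n)\frac{z+2}{p+1}>1$. Hölder's inequality and the $n$th moment bound for $U$ give
$$\frac1K\sum_k\rho_k(U\mathbf 1_{G_{k,w}})\le Cc_z(HD)^c\min\{1,(w_0/w)^s\}.$$
As $s>1$, the dyadic sum $\sum_ww\min\{1,(w_0/w)^s\}$ is at most $Cw_0$. The theorem follows from (5.2), (5.3) and $\sqrt{K\beta}\le Kw_0$. ∎

### 5.3 Upper bound uniform in the time step

**Theorem 5.5.** Suppose Assumptions 2.1–2.4 hold with $m=0$, and suppose either

- **(i)** the control has rank at most $r$, where $r\ge1$, and $z>d_{\mathcal A}+r$; or
- **(ii)** the control has size at most $\kappa$, and $z>z_0:=d_{\mathcal A}+\kappa^2+2(1+\kappa)^2$.

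Then for every $H$, Algorithm 1 with $\alpha=(\beta/K)^{1/(z+2)}$ satisfies
$$\mathrm{Regret}(K)\le CD^4\,\beta^{\frac1{z+2}}K^{\frac{z+1}{z+2}}.$$

*Proof.* We first choose a reference and exponents $p,\gamma$ in Theorem 4.4 so that
$$z>2p\qquad\text{and}\qquad z>d_{\mathcal A}+2p\gamma.\tag{5.4}$$
In case (i), use Proposition 4.3(c) with small $\epsilon$, noting that $z>2$. In case (ii), use Proposition 4.3(b) with $p_1=z_0/2$. Then $2p_1\gamma_1=\kappa^2z_0/(d_{\mathcal A}+\kappa^2)\le z_0-d_{\mathcal A}$. In both cases, take $(p,\gamma)$ close to $(p_1,\gamma_1)$.

Work on $\mathcal E$. By (5.1), (5.2) and Lemma 5.1(b), it suffices to prove
$$\frac1K\sum_k\rho_k(\phi^4g_k^2)\le CD^4\alpha^2.\tag{5.5}$$

Fix a dyadic $w\in[\alpha,1]$ and put $\tau=w^2/(C_2\log(2/\alpha))$. For each $k$ and $h$, couple a trajectory of $\pi_k$ with a vector $Y_h$ as in (4.3). Taking $F=1$ shows that $\mathbb P(|X_h-Y_h|>w)\le C\alpha^3$ when the constant $C_2$ is large. With $B_h\in\mathcal P_w$ the cube containing $A_h$, define
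$$\tilde\rho_k(E)=\tfrac12\sum_h\omega_h\,\mathbb P\big((h,Y_h,B_h)\in E,\ |X_h-Y_h|\le w\big).$$
Let $\bar\nu$ be the product of $\nu$ with counting measure on $\mathcal P_w$. Its mass is $(2/w)^{d_{\mathcal A}}$, and (4.3) gives $\tilde\rho_k(E)\le C\tau^{-\gamma}\bar\nu(E)^{1/p}$.

Let $E_k=\{(h,y,B):\inf_Bg_k(h,y,\cdot)>2w\}$. Whenever $|X_h-Y_h|\le w$,
$$g_k(h,X_h,A_h)>4w\ \Longrightarrow\ (h,Y_h,B_h)\in E_k\ \Longrightarrow\ g_k(h,X_h,A_h)>w.$$
The second implication and (4.1) give $\sum_{i<k}\tilde\rho_i(E_k)\le5\beta/w^2$. The first implication and Lemma 5.2 then give
$$\frac{w^2}K\sum_k\rho_k(g_k>4w)\le C\alpha^3+C\log^c(2/\alpha)\;w^2\big(w^{-(d_{\mathcal A}+2+2p\gamma)}\alpha^{z+2}\big)^{\frac1{p+1}}.$$
The last term is a multiple of a power of $w$, so it is largest at $w=1$ or $w=\alpha$. At these points the exponents of $\alpha$ are
$$\frac{z+2}{p+1}\qquad\text{and}\qquad2+\frac{z-d_{\mathcal A}-2p\gamma}{p+1}.$$
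Both exceed $2$ by (5.4). Summing over the $O(\log(2/\alpha))$ scales, we find a constant $\epsilon'>0$ with
$$\frac1K\sum_k\rho_k\big(g_k^2\mathbf 1\{g_k>8\alpha\}\big)\le C\alpha^{2+\epsilon'}.$$
Since $g_k\le1$, Hölder's inequality with a high enough moment of $\phi$ bounds the contribution of $\{g_k>8\alpha\}$ to (5.5) by $CD^4\alpha^2$. The complement contributes at most $CD^4\alpha^2$ directly. ∎

At the price of a possibly worse exponent, one likelihood fit and one planning step are enough.

**Proposition 5.6 (Learning without optimism).** Let the control have size at most $\kappa$, and let $n>\max\{d_{\mathcal A}+2,(1+\kappa)^2\}$. In each of $K$ episodes, play a uniformly random action at one uniformly random step, and play $0$ otherwise. Let $\widehat M$ minimize $\ell_{K+1}$ over $\mathcal M$, and let $\hat\pi$ be its greedy policy. Then
$$\mathbb E\big[J(M^*)-J^{\hat\pi}\big]\le C(HD)^c(\beta/K)^{1/n}.$$

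*Proof.* Use the reference of Proposition 4.3(b), which is the true chain under action $0$. Let $\bar g=\max_ag_{\widehat M}$. By the Lipschitz property, the average of $g_{\widehat M}^2$ over $a$ is at least $c\bar g^{\,d_{\mathcal A}+2}\ge c\bar g^{\,n}$. On $\mathcal E$, inequality (4.1) therefore gives $\nu(\bar g^{\,n})\le CH\beta/K$. Take $(1+\kappa)^2<p<n$. Lemma 5.1(a), (4.4) and Hölder's inequality give
$$J(M^*)-J^{\hat\pi}\le CH^\gamma\|U\bar g\|_{L^p(\nu)}\le C(HD)^c\|\bar g\|_{L^n(\nu)}.$$
The event $\mathcal E^c$ contributes at most $CD^{m+1}/K$. ∎

### 5.4 Lower bounds

The *minimax regret* of a class is the infimum over algorithms of the largest regret over $M^*\in\mathcal M$.

**Theorem 5.7.** The following classes exist, with $m=0$, $X_0=0$ and Gaussian reward noise.

- **(a)** For all $d_{\mathcal S},H\ge1$ and $K\ge n:=2^{d_{\mathcal S}}$, a class with $L=\lambda=1$, $D=d_{\mathcal S}^{3/2}$ and $\log|\mathcal M|\le Cn\log K$, whose minimax regret is at least
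$$c\,n^{\frac1{d_{\mathcal A}+2}}K^{\frac{d_{\mathcal A}+1}{d_{\mathcal A}+2}}.$$
- **(b)** Fix $r\ge1$ and $0<z<d_{\mathcal A}+r$. For suitable fixed $L,D,\lambda$ and infinitely many $K$, a class with $d_{\mathcal S}=r$, control of size at most $\sqrt r$, $|\mathcal M|\le K$ and $H\le4K$, whose minimax regret is at least $K^{\frac{z+1}{z+2}}$.
- **(c)** Replace the Frobenius norm by the operator norm in the Lipschitz condition of Assumption 2.1. For all large $H$, a class with $L=\lambda=1$, $d_{\mathcal S}=H^4$, $D=H^2$ and $|\mathcal M|=2^H$, whose minimax regret is at least $K/8$ for every $K\le2^{H-2}$.

The proof is in Appendix C.3.

**Remark 5.8 (Sharpness and comparison with the literature).** By part (a), Theorem 5.4 with $z=d_{\mathcal A}$ is optimal in $K$ and $\log|\mathcal M|$ up to logarithms. By part (b), the threshold $d_{\mathcal A}+r$ is exact among bounds that are uniform in $H$ and valid for every ellipticity constant. In particular, a power of $H$ is necessary in Theorem 5.4. For control of size $\kappa$, parts (a) and (b) exclude $z<d_{\mathcal A}+\lfloor\kappa^2\rfloor$, so $z_0$ is optimal within a factor of $10$.

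| | APL-Diffusion [9], all moments finite | Theorem 5.4 | Theorem 5.5(i) |
|---|---|---|---|
| $z$ in $K^{\frac{z+1}{z+2}}$ | between $d_{\mathcal S}$ and $d_{\mathcal S}+d_{\mathcal A}$ | at most $d_{\mathcal A}$ | any $z>d_{\mathcal A}+r$ |
| Models | all Lipschitz models | any class, through $\beta$ | any class, through $\beta$ |
| Factor in $H$ | linear, with more implicit in constants | polynomial | none |

Our guarantees concern the number of episodes; we do not bound the computational cost of fitting or planning. The power $c$ obtained in Theorem 5.4 can be exponential in $d_{\mathcal A}$. For the class of all Lipschitz models $\beta$ is large, and partitioning gives the better exponent. As in [9], the benchmark is the optimum of the Euler model.

## Appendix A. Technical details in Section 2

*Proof of Proposition 2.6.* (1) We have $|\mu_h|+\|\sigma_h\|_F\le C\phi$ and $\mathbb E|\sigma\xi|^n\le C\|\sigma\|_F^n$. The Burkholder–Davis–Gundy inequality in Euclidean space has constants independent of the dimension. Together with the discrete Gronwall lemma, it gives the claim.

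(2) The Araki–Yamagami inequality [3] states that
$$\|(AA^\top)^{1/2}-(BB^\top)^{1/2}\|_F\le\sqrt2\,\|A-B\|_F.$$
Write $e=e_M(h,x,a)$. The two drifts differ by a vector $v$ with $|v|\le e+L|x-y|$. The two roots differ by a matrix $T$ with $\|T\|_F\le e+\sqrt2L|x-y|$. Now (2.1) follows from
$$\mathbb E|X'-Y'|^2=|x-y+\Delta v|^2+\Delta\|T\|_F^2\le(1+\Delta)|x-y|^2+2\Delta|v|^2+\Delta\|T\|_F^2.$$

(3), (4) The growth bounds follow from (1). By ellipticity the noise can be recovered from the trajectory, so optimal values are suprema over action sequences adapted to the initial state and the noise. Drive two chains $X,Y$ by the same such sequence. For one model and two starting points $x,y$, iterating (2.1) with $e=0$ gives $\mathbb E|X_j-Y_j|^2\le C|x-y|^2$. For $M^*$ and $M$ with a common start, it gives $\mathbb E|X_j-Y_j|^2\le C\rho^\pi(e_M^2)$. The two values of $f_j$ differ by at most $e+L(1+|X_j|+|Y_j|)^m|X_j-Y_j|$. Apply Cauchy–Schwarz and (1), and take suprema. ∎

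## Appendix B. Technical details in Section 4

Throughout, $q=p/(p-1)$.

### B.1 A Gaussian comparison

**Lemma B.1.** Let $\Sigma=\sigma\sigma^\top$ and $\Sigma'=\sigma'\sigma'^\top$ both dominate $\lambda I$. Suppose that $\|\sigma-\sigma'\|_F\le t\sqrt\lambda$ and $\Sigma\preceq p'\Sigma'$, where $1\le p'<p$. Then
$$\log\Big\|\frac{d\mathcal N(v,\Sigma)}{d\mathcal N(0,\Sigma')}\Big\|_{L^q(\mathcal N(0,\Sigma'))}\le Ct^2+\tfrac12v^\top(p\Sigma'-\Sigma)^{-1}v,$$
where $C$ depends only on $p$, $p'$ and an upper bound for $t$.

*Proof.* Let $s_i$ be the eigenvalues of $\Sigma'^{-1/2}\Sigma\Sigma'^{-1/2}$. Gaussian integration shows that the left side equals
$$\sum_i\varphi(s_i)+\tfrac12v^\top(p\Sigma'-\Sigma)^{-1}v,\qquad\varphi(s)=-\frac{\log s}{2p}-\frac1{2q}\log\frac{p-s}{p-1}.$$
Ellipticity gives $|\sigma'^\top u|\le(1+t)|\sigma^\top u|$ for all $u$, so $s_i\in[(1+t)^{-2},p']$. Since $\varphi(1)=\varphi'(1)=0$, we have $\varphi(s_i)\le C(s_i-1)^2$. The matrix $\Sigma'^{-1/2}\sigma$ is within Frobenius distance $t$ of $\Sigma'^{-1/2}\sigma'$, which has orthonormal rows. Hence $\sum_i(s_i-1)^2\le(2t+t^2)^2$. ∎

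### B.2 Proof of Proposition 4.1

We have $e_M\le C\phi^{m+1}$, and $e_M$ has local Lipschitz constant $C\phi^m$. This gives the first two properties of $g_M$ for large $C_1$.

Let $\Upsilon$ be the increment of $\ell(M)-\ell(M^*)$ at one step. Put $\bar\Sigma=(\Sigma^M+\Sigma^*)/2$, and let $t_i$ be the eigenvalues of $\frac12\bar\Sigma^{-1/2}(\Sigma^M-\Sigma^*)\bar\Sigma^{-1/2}$. The Hellinger affinity of two Gaussians and the sub-Gaussian bound give, conditionally on the past,
$$-\log\mathbb Ee^{-\Upsilon/2}\ge\frac{\omega_h}8|f^M-f^*|^2+\frac\Delta8\big|\bar\Sigma^{-1/2}(\mu^M-\mu^*)\big|^2-\frac14\sum_i\log(1-t_i^2),$$
with only the first term at $h=H$. Here $\bar\Sigma\preceq C\phi^2I$ and $-\log(1-t^2)\ge t^2$. For symmetric $A,B\succeq\sqrt\lambda I$, the identity $A^2-B^2=A(A-B)+(A-B)B$ gives $\|A^2-B^2\|_F\ge2\sqrt\lambda\|A-B\|_F$. The right side is therefore at least $\omega_hg_M^2$ for large $C_1$.

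Let $S_i=\frac12\sum_h\omega_hg_M(h,X_h^i,A_h^i)^2\in[0,1]$. Given the earlier episodes, $\mathbb Ee^{-S_i}\le\exp(-\rho^{\pi_i}(g_M^2)/2)$. Apply the maximal inequality to the two resulting nonnegative supermartingales, and take a union bound over $\mathcal M$. With probability at least $1-1/K$, for all $k$ and $M\in\mathcal M$,
$$2\sum_{i<k}S_i\le\frac{\ell_k(M)-\ell_k(M^*)}2+\beta,\qquad\frac12\sum_{i<k}\rho^{\pi_i}(g_M^2)\le\sum_{i<k}S_i+\beta.\tag{B.1}$$

Now take $M=M^\circ$. If $C_0\ge25/\lambda$, then $\beta\le K$ forces $\varepsilon\le\sqrt\lambda/5$. Hence $\Sigma^*\preceq\frac32\Sigma^{M^\circ}$ on the ball $|x|\le DK^\iota$. On that ball, Lemma B.1 with $p=2$ and the sub-Gaussian bound give $\mathbb Ee^\Upsilon\le\exp(C_0\varepsilon^2/2)$, once $C_0$ is large in terms of $\lambda$. By Proposition 2.6(1), some episode leaves the ball with probability at most $C/K$. Stop at the first exit and apply the maximal inequality over the at most $2KH$ steps. With probability at least $1-C/K$,
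$$\ell_k(M^\circ)-\ell_k(M^*)\le\beta\qquad\text{for all }k\le K+1.$$

The first inequality of (B.1) gives $\min_{\mathcal M}\ell_k\ge\ell_k(M^*)-2\beta$, so $M^\circ\in\mathcal M_k$. Every $M\in\mathcal M_k$ satisfies $\ell_k(M)-\ell_k(M^*)\le4\beta$. Then (B.1) gives $\sum_{i<k}S_i\le3\beta/2$, and (4.1) follows. ∎

### B.3 Proof of Proposition 4.3

We omit the index $h$.

(a) Choose $\epsilon>0$ with $(1+\epsilon)^3<p_1$. Let $a_1,\dots,a_N$ be an $\epsilon\sqrt\lambda/L$-net of $\mathcal A$, and set
$$\sigma^0(x)=\big[\sigma(x,0),\ \epsilon^{-1/2}E(x,a_1),\ \dots,\ \epsilon^{-1/2}E(x,a_N)\big].$$
If $a_i$ is a net point nearest to $a$, ellipticity gives, for all $v$,
$$|\sigma(x,a)^\top v|^2\le(1+\epsilon)^2|\sigma(x,a_i)^\top v|^2\le(1+\epsilon)^3\big(|\sigma(x,0)^\top v|^2+\epsilon^{-1}|E(x,a_i)^\top v|^2\big).$$
Thus $\Sigma(x,a)\preceq(1+\epsilon)^3\Sigma^0(x)$, and we take $\Gamma^{-1}=(p_1-(1+\epsilon)^3)\lambda I$. Both $\|\sigma-\sigma^0\|_F^2$ and the squared Lipschitz constant of $\sigma^0$ are at most $L^2(1+4N/\epsilon)$.

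(b) Here $\Sigma(x,a)\preceq(1+\kappa)^2\Sigma(x,0)$. Take $\Gamma^{-1}=(p_1-(1+\kappa)^2)\lambda_0I$.

(c) Let $\Pi$ be the orthogonal projection onto the subspace of Definition 2.5, and let $N=L/\epsilon$. Set
$$\sigma^0(x)=[\sigma(x,0),\ N\Pi],\qquad\Gamma^{-1}=\epsilon\lambda(I-\Pi)+N^2\Pi.$$
We have $\Sigma(x,a)\preceq(1+\epsilon)\Sigma(x,0)+(1+1/\epsilon)L^2\Pi$ and $(1+1/\epsilon)L^2\le2\epsilon N^2$. This gives the first inequality in (4.2). The columns of $\sigma-\sigma^0$ lie in the range of $\Pi$, so the left side of the second is at most $(L^2+N^2r)/N^2\le r+\epsilon$. ∎

### B.4 Proof of Theorem 4.4

*Step 1: nearby states.* For $|x-y|\le\eta$ we have $\Sigma^0(x)\preceq(1+L'\eta/\sqrt\lambda)^2\Sigma^0(y)$. Let $p'=(p+p_1)/2$. By (4.2), we can fix $\eta\in(0,1]$, depending only on $p,p_1,\gamma,\gamma_1,L',\lambda$, such that $\Gamma\succeq\eta I$ and, whenever $|x-y|\le\eta$,
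$$\Sigma(x,a)\preceq p'\Sigma^0(y),\qquad p\Sigma^0(y)-\Sigma(x,a)\succeq\Gamma^{-1}+\eta I,\qquad\big\|\Gamma^{1/2}(\sigma(x,a)-\sigma^0(y))\big\|_F^2\le2\gamma.\tag{B.2}$$

*Step 2: the coupling.* Put $T=h\Delta$, $s=T+\tau-t$ and $\chi=8\gamma/\eta^2$. For $t\le T$ and $|v|<\eta$, define
$$\Psi(t,v)=\frac{v^\top\Gamma v}{2s}+\psi(v),\qquad\psi(v)=-\chi\log\big(1-|v|^2/\eta^2\big).$$
Let $W$ be a Brownian motion with one coordinate for each column of $\sigma^0$. Starting from $X(0)=Y(0)=X_0$, solve on each interval $[j\Delta,(j+1)\Delta]$
$$dX=\mu\,dt+\sigma\,dW,\qquad dY=\mu^0dt+\sigma^0(dW+u\,dt).$$
The coefficients are frozen at the start of the interval: $\mu,\sigma$ are evaluated at $(X(j\Delta),A_j)$, while $\mu^0=\mu_j(Y(j\Delta),0)$ and $\sigma^0=\sigma_j^0(Y(j\Delta))$. The feedback is
$$u=(p\sigma^0-\sigma)^\top G,\qquad G=\nabla\Psi(t,Z),\qquad Z=X-Y.$$
Then $X(j\Delta)$ is the controlled chain. The drift is locally Lipschitz, so the solution exists until $|Z|$ reaches $\eta$.

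*Step 3: a supermartingale.* Let
$$\Phi_t=\exp\Big(-\int_0^tu\cdot dW-\frac12\int_0^t|u|^2\Big),\qquad N_t=\Psi(t,Z_t)-\frac1p\log\Phi_t.$$
Write $b=\mu-\mu^0$ and $E=\sigma-\sigma^0$, so that $|b|\le2L$. The martingale part of $N$ has integrand $E^\top G+u/p=\sigma^\top G/q$. Completing the square gives
$$-G\cdot\sigma^0u+\frac{|u|^2}{2p}=\frac{|\sigma^\top G|^2}{2p}-\frac p2|(\sigma^0)^\top G|^2.$$
By Itô's formula and $1/p+1/q=1$, the drift of $e^{qN}$ is $qe^{qN}\mathcal D$, where
$$\mathcal D=\partial_t\Psi+G\cdot b+\tfrac12\mathrm{tr}(E^\top\nabla^2\Psi\,E)-\tfrac12G^\top(p\Sigma^0-\Sigma)G.$$

Now $G=\Gamma Z/s+\nabla\psi$, and $\nabla\psi$ is a nonnegative multiple of $Z$. Expanding the squares gives
$$G^\top\Gamma^{-1}G\ge Z^\top\Gamma Z/s^2=2\partial_t\Psi,\qquad|G|\ge|\nabla\psi|.$$
Treating the cases $|Z|^2\le\eta^2/2$ and $|Z|^2>\eta^2/2$ separately, we also find
$$\|\nabla^2\psi\|_{\rm op}=\frac{2\chi}{\eta^2-|Z|^2}+\frac{|\nabla\psi|^2}\chi\le\frac{4\chi}{\eta^2}+\frac{2|G|^2}\chi.$$
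By (B.2), $\|E\|_F^2\le2\gamma/\eta$ and
$$\mathcal D\le\Big(\frac\eta4|G|^2+\frac{|b|^2}\eta\Big)+\frac\gamma s+\frac\gamma\eta\Big(\frac{4\chi}{\eta^2}+\frac{2|G|^2}\chi\Big)-\frac\eta2|G|^2\le\frac\gamma s+C.$$
Hence $\exp\big(qN_t-q\int_0^t(\gamma/s+C)\big)$ is a nonnegative local supermartingale, as is $\Phi$. By the maximal inequality, both have almost surely bounded paths before $|Z|$ reaches $\eta$. So does $e^\Psi=e^N\Phi^{1/p}$. Since $\psi$ diverges at the boundary, $|Z|<\eta$ on all of $[0,T]$. As $N_0=0$,
$$\big(\mathbb Ee^{qN_T}\big)^{1/q}\le e^C\Big(\frac{T+\tau}\tau\Big)^\gamma\le C\tau^{-\gamma}.$$

*Step 4: proof of (4.3).* Switch $u$ off once $\int|u|^2$ reaches a level $R$. By Girsanov's theorem, under the corresponding density the modified $Y$ is, at grid times, the reference chain. Restricting to $\{\int_0^T|u|^2<R\}$ and letting $R\to\infty$ gives $\mathbb E[F(Y(T))^p\Phi_T]\le\nu_h(F^p)$. By Hölder's inequality,
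$$\mathbb E\big[F(Y(T))e^{\Psi(T,Z_T)}\big]=\mathbb E\big[F(Y(T))\Phi_T^{1/p}e^{N_T}\big]\le C\tau^{-\gamma}\|F\|_{L^p(\nu_h)}.$$
Since $\psi\ge0$, this proves (4.3) with $Y=Y(T)$.

*Step 5: proof of (4.4).* The case $h=0$ is immediate. For $h\ge1$, use the coupling at step $h-1$ with $\tau=\Delta$. Compare the next true transition from $X_{h-1}$ with the reference transition $P^0$ from $Y$. Their means differ by $Z+b\Delta$, where $|b|\le2L$. We have
$$(Z+b\Delta)^\top(\Gamma^{-1}+\eta I)^{-1}(Z+b\Delta)\le Z^\top\Gamma Z+|b|^2\Delta^2/\eta.$$
Lemma B.1, rescaled by $\sqrt\Delta$, together with (B.2) and Hölder's inequality, gives
$$P_{h-1}F(X_{h-1},A_{h-1})\le C\exp\Big(\frac{Z^\top\Gamma Z}{2\Delta}\Big)\big(P^0F^p\big)(Y)^{1/p}.$$
Apply (4.3) to $(P^0F^p)^{1/p}$, whose norm in $L^p(\nu_{h-1})$ equals $\|F\|_{L^p(\nu_h)}$. ∎

## Appendix C. Technical details in Section 5

### C.1 Proof of Lemma 5.1

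(a) For any policy, telescoping $V^M$ along the true trajectory gives
$$J(M)-J^\pi=\mathbb E^\pi\sum_h\Big[V_h^M-Q_h^M+\omega_h(f_h^M-f_h^*)+(P_h^M-P_h^*)V_{h+1}^M\Big](X_h,A_h),$$
with no transition term at $h=H$. The difference $V^M-Q^M$ is nonnegative, and it vanishes for the greedy policy. By Proposition 2.6(3), Cauchy–Schwarz and (2.1) with $x=y$, the transition term is at most $C\phi^m\sqrt\Delta\,e_M=C\omega_h\sqrt H\phi^me_M$ in absolute value. Take $\pi=\pi^{M,0}$ and $\pi=\pi^*$ in turn.

(b) Let $\widetilde V_h(x)=\max_y\{V_h^M(y)-\theta_h|x-y|^2\}$, and put $y=y_h(x)$, $a=a_h^M(y)$ and $e=e_M(h,x,a)$. Since $V_h^M$ is $C$-Lipschitz and $\theta_h\ge e^{-\Theta}/\alpha$, we have $|x-y|\le C\alpha$. Take $X',Y'$ as in (2.1). Using $\theta_{h+1}(1+\Theta\Delta)=\theta_h$, we get for $h<H$
$$\begin{aligned}\Delta f_h^*(x,a)+\mathbb E\widetilde V_{h+1}(X')&\ge\Delta f_h^*(x,a)+\mathbb EV_{h+1}^M(Y')-\theta_{h+1}\mathbb E|X'-Y'|^2\\&\ge V_h^M(y)-\theta_h|x-y|^2-\Delta\big(e+L|x-y|+6e^2/\alpha\big)\\&\ge\widetilde V_h(x)-C\Delta(\alpha+e^2/\alpha).\end{aligned}$$
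Similarly $f_H^*(x,a)\ge\widetilde V_H(x)-C(\alpha+e^2/\alpha)$. Sum along the trajectory and use $\widetilde V_0\ge V_0^M$. ∎

### C.2 Proof of Lemma 5.2

Let $\epsilon=(\Lambda^pNb/K)^{1/(p+1)}$. We may assume $\epsilon<1$. Put $T=\Lambda^p\epsilon^{1-p}$ and $t=b/\epsilon\ge1$, and let $\varrho_k=d\rho_k/d\bar\nu$. The set $F_k=\{\varrho_k>T\}$ satisfies $\rho_k(F_k)\le\Lambda(\rho_k(F_k)/T)^{1/p}$, so $\rho_k(F_k)\le\epsilon$.

Let $u_k=\min(\varrho_k,T)$ and $s_k=\sum_{i<k}u_i$. Where $s_k\ge tT$ we have $u_k\le s_k/t$, so the integral of $u_k$ over that part of $E_k$ is at most $b/t=\epsilon$. Also, pointwise,
$$\sum_ku_k\mathbf 1\{s_k<tT\}\le(t+1)T\le2tT.$$
Therefore $\sum_k\rho_k(E_k)\le2K\epsilon+2tTN=4K\epsilon$. ∎

### C.3 Proof of Theorem 5.7

We use a standard testing argument.

**Lemma C.1.** Fix a model $M_0$ with standard Gaussian reward noise. Let $F_1,\dots,F_N$ take values in $[0,w]$ and be positive on disjoint sets. Suppose that, under every policy, $(X_H,A_H)$ lies in the union of these sets with probability at most $u$. Obtain $M_j$ by adding $F_j$ to the terminal reward of $M_0$, and draw $j$ uniformly. If $Nv\ge8u$ and $Kuw^2\le N/4$, then for every algorithm, with probability at least $1/2$,
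$$\sum_k\mathbb E^{\pi_k}F_j(X_H,A_H)<Kwv/2.$$

*Proof.* Let $G_j$ be the complementary event, and let $\mathbb P_j$ be the law of the interaction under $M_j$. At most $2u/v$ of the events $G_j$ can occur together. Hence the average of $\mathbb P_0(G_j)$ is at most $1/4$. The chain rule gives $\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le Kuw^2/2$. By Pinsker's and Jensen's inequalities, the average total variation distance between $\mathbb P_0$ and $\mathbb P_j$ is at most $1/4$. ∎

In all three constructions, the drift and the running rewards are zero.

*Part (a).* Take $\sigma=d_{\mathcal S}I$. Let $w$ be the largest dyadic number not exceeding $\frac1{16}(n/K)^{1/(d_{\mathcal A}+2)}$. For each of the $n$ open orthants $O$, and each centre $b$ of the $N=w^{-d_{\mathcal A}}$ cubes of $\mathcal P_{2w}$, define
$$F_{O,b}(x,a)=\min\{(w-|a-b|_\infty)_+,\ \mathrm{dist}(x,O^c)\}.$$
The class consists of the terminal rewards $\sum_OF_{O,b_O}$. These are $1$-Lipschitz, and $\log|\mathcal M|=n\log N\le Cn\log K$.

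The state is uncontrolled, so the regret is a sum of nonnegative contributions from the orthants. Since $\mathbb P(\min_i|X_H^i|<w)\le w$, the optimal reward from each orthant is at least $w/(2n)$. Draw the $b_O$ independently and uniformly. Condition on all but one of them, and apply Lemma C.1 with $u=1/n$ and $v=1/(2n)$. That orthant contributes at least $Kw/(8n)$ on average, so the total is at least $Kw/8$.

*Part (b).* For integers $l>4$ and $n\ge1$, set $\lambda=4^{-l}$, $H=\lambda^{-n}$ and $w=\sqrt\Delta=2^{-ln}$. Let $\sigma$ be diagonal and depend only on the first action coordinate. Its diagonal follows a piecewise linear curve in $[\sqrt\lambda,1]^r$ through all $2^r$ vertices, with $\sigma=I$ at action $0$. The control has size at most $\sqrt r$, with $\lambda_0=1$, and $L,D$ depend only on $r$. Each coordinate can independently be given volatility $1$ or $\sqrt\lambda$.

We claim that one coordinate can be steered to within $w$ of any target $y\in[-1,1]$ with probability at least $16^{-(n+1)}$. For $i=0,\dots,n-1$, stage $i$ runs from remaining time $\lambda^i$ to remaining time $\lambda^{i+1}$. Both are grid times. Suppose the stage starts within $\lambda^{i/2}$ of $y$. Use volatility $1$ until the first grid time at which the distance is at most $\lambda^{(i+1)/2}$, and volatility $\sqrt\lambda$ for the rest of the stage. Then:

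- By the reflection principle, the driving Brownian motion, started from the current position, hits $y$ during the stage with probability at least $0.24$.
- Given this, at the next grid time it is within $\sqrt\Delta\le\lambda^{(i+1)/2}$ of $y$ with probability at least $0.68$. The switch has then occurred.
- After the switch, the remaining displacement is centred Gaussian with variance at most $\lambda^{i+1}$. The stage ends within $\lambda^{(i+1)/2}$ of $y$ with probability at least $0.47$.

The product exceeds $1/16$. The final time step preserves distance at most $w$ with probability at least $0.47$, which proves the claim. By independence, all $r$ coordinates succeed with probability at least $v=16^{-r}w^{4r/l}$.

Partition $[-1,1]^{r+d_{\mathcal A}}$ into $N=(2w)^{-(r+d_{\mathcal A})}$ cubes of side $4w$, with centres $o_j$. Use the terminal rewards
$$F_j(x,a)=\min\{w,\ (2w-|(x,a)-o_j|_\infty)_+\}.$$
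Then $J(M_j)\ge wv$. Take $K=N/(4w^2)=(2w)^{-(r+d_{\mathcal A}+2)}$. For large $n$ we have $Nv\ge8$, and Lemma C.1 with $u=1$ gives minimax regret at least
$$Kwv/4=c\,K^{1-\frac{1+4r/l}{r+d_{\mathcal A}+2}}.$$
Choose $l$ so that $\frac{1+4r/l}{r+d_{\mathcal A}+2}<\frac1{z+2}$, and let $n\to\infty$.

*Part (c).* Split the state into blocks $x^{(0)},\dots,x^{(H-1)}$, each of dimension $n=H^3$. At step $h$, block $h$ has volatility $(1+\max(a_1,0))I$ and the other blocks have volatility $I$. This is $1$-Lipschitz in operator norm. For $j\in\{-1,1\}^H$, use the $1$-Lipschitz terminal reward
$$F_j(x)=\min\Big\{1,\ \min_h\Big(j_h\big(|x^{(h)}|-\sqrt{n(1+\Delta)}\big)\Big)_+\Big\}.$$
These functions are positive on disjoint sets. Play $a_1=j_h$ at step $h$. Block $h$ of $X_H$ is then centred Gaussian, with covariance $(1+3\Delta)I$ if $j_h=1$ and $I$ if $j_h=-1$. For large $H$, its expected norm lies on the required side of $\sqrt{n(1+\Delta)}$, at distance at least $c\sqrt n\,\Delta=c\sqrt H$. Gaussian concentration and a union bound give $J(M_j)\ge1/2$. Lemma C.1 with $N=2^H$, $u=w=1$ and $v=1/2$ gives regret at least $K/8$. ∎
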